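# Prediction Intervals for Markov Processes without Stationarity or Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-free prediction intervals for a Markov process are usually justified by three assumptions: stationarity, weak dependence, and smoothness of the transition distribution function in the state. We show that the third makes the first two unnecessary, and we find how much smoothness this takes. Consider a bounded, time-homogeneous Markov process of order $p$, started anywhere, whose transition distribution function has Hölder smoothness $s$ in the state. No density is assumed. If $s>1$, or $s=p=1$, the minimax conditional coverage error at time $n$ is $n^{-s/(2s+p)}$ up to a logarithm, and the minimax squared error of point prediction is of exact order $n^{-2s/(2s+p)}$. If $s<1$, neither tends to zero. The proof rests on a mean-value inequality in time, which bounds the expected loss at time $n$ by a constant multiple of its average over nearby times. The same inequality shows that Markov distributional conformal prediction is conditionally valid without any dependence condition.

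## 1 Introduction

A forecaster who has observed $Y_1,\dots,Y_n$ wants a prediction interval (PI) for $Y_{n+1}$ with the right coverage given the observations. For Markov data this can be attempted without a model, by estimating the transition distribution function $F(y|x)$. Pan and Politis (2016) combined such an estimate with the bootstrap. Dai, Wu and Politis (2026) combined it with the distributional conformal prediction of Chernozhukov et al. (2021), and called the result Markov Distributional Conformal Prediction (MDCP).

Dai et al. assume that $F(y|x)$ is twice differentiable in $x$, that the relevant densities are positive, and that the process is bounded and stationary. They also assume either geometric ergodicity or $L^2$-$m$-approximability. Conditions on dependence are standard in this area (Zheng and Proutiere, 2024; Barber and Pananjady, 2025; Zhai et al., 2026). See also He and Yang (2026) for conditional coverage and minimax calibration rates in time series.

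It is known that mixing can be dropped if stationarity is kept. Morvai et al. (1997) obtained consistent forecasts in this way, and Han et al. (2023) obtained minimax rates for finite chains. The available guarantees without either assumption are of a different kind. They concern averages along the trajectory (Sart, 2014; Gibbs and Candès, 2021), or they give a random rate that depends on the number of visits to the point of interest (Delattre and Gaïffas, 2011).

The obstacle is that, exactly at time $n$, the process might enter a region it has never visited. Stationarity prevents this, because it makes time $n$ no different from other times. For a chain with $k$ states, Norris et al. (2017) showed that a given state is first reached at time $n$ with probability at most $k/n$. That bound is empty on a continuous state space.

We show that differentiability of $F(y|x)$ in $x$ removes the obstacle, and that Hölder continuity of any order below one does not.

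### 1.1 Our contributions

1. We prove a mean-value inequality in time (Theorem 1). It turns time-averaged guarantees into guarantees at time $n$. Its constant depends only on $p$ and the smoothness of $F$.
2. We find the minimax rates of point and interval prediction from an arbitrary initial state, the latter up to a logarithm (Theorem 2). At $s=1$ they jump from inconsistency to the rates of i.i.d. regression.
3. We give a finite-sample bound on the conditional coverage error of MDCP that requires no stationarity, ergodicity, mixing, approximability or density (Theorem 3).
4. We show that a smooth, stationary, weakly mixing Markov process forgets its past geometrically fast (Proposition 1), although it need not be strongly mixing.

Section 2 describes the methods, Section 3 states the results, and Section 4 gives two examples. All remaining proofs are in the Appendix.

### 1.2 Notations

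For a vector, $|x|$ is the maximum norm and $\|x\|_2$ the Euclidean norm. $\mathrm{Lip}(f)$ is the Lipschitz constant of $f$ with respect to $|\cdot|$. The positive constants $c$ and $C$ may change from line to line. Except in Proposition 1, they depend only on the parameters in the assumptions. We put
$$I_n=\{t\in\mathbb Z:\ |t-n|\le n/8\}.$$

## 2 Model-Free Prediction Methods

### 2.1 Markov processes with an arbitrary start

The following assumption is in force throughout.

- **M1** The variables $Y_t$ take values in $[0,1]$, and $X_t=(Y_t,\dots,Y_{t-p+1})$. The initial state $X_0\in[0,1]^p$ is arbitrary. With $\mathcal F_t=\sigma(X_0,Y_1,\dots,Y_t)$, we have $\mathbb P(Y_{t+1}\le y\mid\mathcal F_t)=F(y|X_t)$ for all $t\ge0$.

The process may be reducible or periodic, and it may have transient states. The $L_2$-optimal predictor is $\mu(X_n)$, where $\mu(x)=\int_0^1(1-F(y|x))\,dy$.

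Fix $\alpha\in(0,1/2)$. We judge a prediction set $\hat C$ by
$$\mathrm{err}(\hat C)=\mathbb E\,\big|\mathbb P(Y_{n+1}\in\hat C\mid\mathcal F_n)-(1-\alpha)\big|.$$
By Jensen's inequality, this bounds both the unconditional coverage error and the mean coverage error given $X_n$.

### 2.2 Distributional conformal prediction

Let $W$ be a kernel on $\mathbb R^p$ and $K$ a distribution function. For a candidate value of $Y_{n+1}$, MDCP computes
$$\tilde F(y|x)=\frac{\sum_{t=1}^{n+1}W\big(\frac{X_{t-1}-x}{h}\big)K\big(\frac{y-Y_t}{h_0}\big)}{\sum_{t=1}^{n+1}W\big(\frac{X_{t-1}-x}{h}\big)},\qquad \hat V_t=\Big|\tilde F(Y_t|X_{t-1})-\frac12\Big|.$$
The set $\hat C^{\rm MDCP}$ consists of the candidates in $[0,1]$ for which $\#\{t\le n+1:\hat V_t\ge\hat V_{n+1}\}>\alpha(n+1)$.

### 2.3 A local polynomial interval

To exploit smoothness $s>1$ without a design density, we use a ridge version of local polynomial fitting. Let $r$ be the largest integer smaller than $s$.

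**Algorithm 1 (Local polynomial PI for Markov($p$)).**

1. Put $b=\lceil(n/\log n)^{1/(2s+p)}\rceil$, $h=1/b$ and $J=\lceil nh^p\rceil$.
2. Cut $[0,1]$ into $bn$ equal intervals. Obtain $\bar X_t$ by moving each coordinate of $X_t$ to the left end of its interval. Merging the intervals $n$ at a time cuts $[0,1]^p$ into $b^p$ cubes of side $h$.
3. Let $\varphi_t$ be the vector of all monomials of degree at most $r$ in $(\bar X_t-c_t)/h$, where $c_t$ is the lower corner of the cube containing $X_t$.
4. Let $T$ consist of the last $J$ times $t<n$ at which $X_t$ lay in the cube of $X_n$, or of all such times if there are fewer. Put
$$\Sigma=I+\sum_{t\in T}\varphi_t\varphi_t^\top,\qquad w_t=\varphi_n^\top\Sigma^{-1}\varphi_t,\qquad \hat F(y)=\sum_{t\in T}w_t\mathbf 1\{Y_{t+1}\le y\}.$$

**Output:** $[\hat q(\alpha/2),\hat q(1-\alpha/2)]$, where $\hat q(\tau)=\inf\{y\in[0,1]:\hat F(y)\ge\tau\}$ and $\inf\emptyset=1$.

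## 3 Finite-Sample Validity of PIs

The next assumption takes the place of all conditions on dependence.

- **M2** $|F(y|x)-F(y|x')|\le L|x-x'|$ for all $x,x',y$. If $p\ge2$, the partial derivatives in $x$ also exist and satisfy $|\partial_iF(y|x)-\partial_iF(y|x')|\le\omega(|x-x'|)$, where $\omega$ is nondecreasing and $\omega(0+)=0$.

An *$N$-rounding* is any partition of $[0,1]$ into $N$ intervals. We write $[y]$ for the interval containing $y$.

**Theorem 1 (Mean-value inequality in time).** *Under M1 and M2 there is a constant $C=C(p,L,\omega)$ with the following property. Take any $N$-rounding, any $1\le m\le n/2$ and any function $\Phi$ with values in $[0,1]$. Put $\Phi_t=\Phi([Y_{t-m+1}],\dots,[Y_t])$. Then, for every initial state,*
$$\mathbb E\,\Phi_n\le\frac Cn\sum_{t\in I_n}\mathbb E\,\Phi_t+CNe^{-n}.\tag{1}$$

**Remark 1.** One should think of $\Phi_t$ as the loss at time $t$ of a rolling-window method. The rounding may be exponentially fine, so it is harmless in applications. It cannot be omitted; see Section 4.2.

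**Remark 2 (Origin of the tools).** We first show that the transition operator is close to an operator of bounded rank. This follows the tradition of Ionescu Tulcea and Marinescu (1950), and the small-scale estimate resembles the asymptotic strong Feller property of Hairer and Mattingly (2006). It follows that $t\mapsto\mathbb E\Phi_t$ is nearly an exponential sum with boundedly many terms. Its exponents may be arbitrarily close to the unit circle, so there is no uniform mixing time. We use instead a pointwise inequality of the type in Borwein and Erdélyi (2000), which involves only the number of terms.

An $N$-rounding cuts $[0,1]^p$ into $N^p$ cells. Let $Z_t$ be the number of $i\in\{0,\dots,t\}$ for which $X_i$ lies in the cell of $X_t$.

**Corollary 1.** *Under M1 and M2, $\mathbb P(Z_n\le k)\le CkN^p/n$ for all $k,n\ge1$.*

Let $\mathcal H(s,L)$ be the class of transition distribution functions that are continuous in $y\in\mathbb R$ and satisfy the following for every $y$. The derivatives of $F(y|\cdot)$ of orders $1,\dots,r$ are bounded by $L$, and those of order $r$ are $(s-r)$-Hölder with constant $L$. For $s\le1$ this reads $|F(y|x)-F(y|x')|\le L|x-x'|^s$. Define
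$$\mathrm{CE}_n=\inf_{\hat C}\ \sup_{F\in\mathcal H(s,L),\,X_0}\mathrm{err}(\hat C),\qquad \mathrm{MSE}_n=\inf_{\hat Y}\ \sup_{F\in\mathcal H(s,L),\,X_0}\mathbb E(\hat Y-\mu(X_n))^2.$$
The infima are over $\mathcal F_n$-measurable intervals and point predictors.

**Theorem 2 (The smoothness threshold).** *Let $L>0$ and $n\ge8p$. The constants below depend only on $s,p,L,\alpha$.*

*(a) If $s>1$, or if $s=p=1$, then*
$$c\,n^{-\frac{2s}{2s+p}}\le\mathrm{MSE}_n\le C\,n^{-\frac{2s}{2s+p}},\qquad c\,n^{-\frac{s}{2s+p}}\le\mathrm{CE}_n\le C\,n^{-\frac{s}{2s+p}}\log n.$$
*Algorithm 1 attains the last bound.*

*(b) If $0<s<1$, then $\mathrm{MSE}_n\ge c$ and $\mathrm{CE}_n\ge c$.*

**Remark 3 (When stationarity matters).** The rate in (a) is that of i.i.d. regression (Stone, 1982), and the lower bounds in (a) are standard. For a stationary process (1) is trivial, and our upper bound for point prediction then holds for every $s>0$. Stationarity therefore makes no difference to this rate when $s>1$. When $s<1$, it decides whether uniformly consistent prediction is possible.

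**Remark 4 (What remains open).** We do not settle the class $\mathcal H(1,L)$ for $p\ge2$, where M2 also asks for a continuous gradient. We do not know whether the logarithm in (a) can be removed. Our constants are large, and the procedures use the smoothness parameters.

For MDCP we add a condition on its smoothing.

- **M3** $W$ is nonnegative, Lipschitz and compactly supported, with $W(0)>0$. $K$ is Lipschitz and has a finite first moment. For some $\beta\in(0,1]$, $|F(y|x)-F(y'|x)|\le L|y-y'|^\beta$ for all $x$ and all $y,y'\in\mathbb R$.

**Theorem 3 (Conditional validity of MDCP).** *Under M1 to M3, for every initial state, $n\ge3$ and $h,h_0\in[1/n,1]$,*
$$\mathrm{err}(\hat C^{\rm MDCP})\le C\delta_n,\qquad\delta_n=h+h_0^\beta+\sqrt{\frac{\log n}{nh^p}}.$$

**Remark 5.** Dai et al. (2026) give a rate for unconditional coverage and prove conditional validity without a rate. Their bias term is $h^2$, which uses the smooth densities that we have dropped.

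We end with a consequence for stationary processes. Such a process is *weakly mixing* if every eigenfunction of its shift is almost surely constant. This condition involves no rate, and both dependence conditions of Dai et al. imply it.

**Proposition 1 (Smoothness forces geometric forgetting).** *Let a stationary, weakly mixing process satisfy M1 and M2. There are $C<\infty$ and $\varrho<1$, depending on the process, such that for every Lipschitz $f$, almost surely,*
$$\big|\mathbb E[f(X_n)\mid\mathcal F_0]-\mathbb Ef(X_n)\big|\le C\varrho^n\big(\|f\|_\infty+\mathrm{Lip}(f)\big).$$

## 4 Examples

### 4.1 A countdown hidden in the digits

Let $s<1$. Choose an integer $b$ with $q:=b-3>b^s$. Let $\zeta_1,\zeta_2,\dots$ be uniform on $\{3,\dots,b-1\}$ and let $U$ be uniform on $[0,1]$, all independent. Let $H$ and $H_k$ be the distribution functions of
$$\sum_{i\ge1}\zeta_ib^{-i}\qquad\text{and}\qquad\sum_{i\le k}\zeta_ib^{-i}+(1+U)b^{-k-1}.$$
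Both are continuous. Both give mass $q^{-k}$ to $[a,a+b^{-k}]$ for each possible value $a$ of $\sum_{i\le k}\zeta_ib^{-i}$. Hence $\|H_k-H\|_\infty\le q^{-k}$.

Let $B_k$ be the support of $H_k$, and put $\psi_k(u)=(1-b^{k+1}\mathrm{dist}(u,B_k))_+$. The set $\{\psi_k>0\}$ is the union of the intervals $(a,a+3b^{-k-1})$. These sets are disjoint for different $k$.

Fix $k_0\ge1$ with $2qb^s(b^s/q)^{k_0}\le L$. For any continuous distribution function $H_*$ on $[0,1]$ with $\|H_*-H\|_\infty\le q^{-k_0}$, define
$$F(\cdot|x)=H+\psi_{k_0}(x_1)(H_*-H)+\sum_{k>k_0}\psi_k(x_1)(H_{k-1}-H).\tag{2}$$
Each $F(\cdot|x)$ is a convex combination of two continuous distribution functions.

At most two indices $k$ contribute to $F(y|x)-F(y|x')$. Each contributes at most
$$q^{1-k}\min(1,b^{k+1}|x-x'|)\le qb^s(b^s/q)^k|x-x'|^s.$$
Therefore $F\in\mathcal H(s,L)$.

Start with $Y_0\in B_{k_0+n}$. Then $Y_1,\dots,Y_n$ are independent, and $Y_t$ has distribution function $H_{k_0+n-t}$. Their law does not involve $H_*$, yet $Y_{n+1}$ has conditional distribution function $H_*$. Defeating a forecaster at a first visit is an old device (see Györfi et al., 1998). The point here is that a Hölder transition function can schedule that visit at any chosen time.

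Proposition 1 also fails for $s<1$. Take $H_*=\sum_{j\ge1}\pi_jH_{k_0+j-1}$, where $(\pi_j)$ is a law with full support and finite mean. The visits to $B_{k_0}$ form an aperiodic renewal process, and the stationary version is mixing. But for every $n$, $\mathbb E[\psi_{k_0}(Y_n)\mid\mathcal F_0]=0$ with positive probability, while $\mathbb E\psi_{k_0}(Y_n)$ is a positive constant.

### 4.2 A smooth process that is not strongly mixing

This example is in the spirit of Andrews (1984). It shows that M2 does not reduce to a classical mixing condition. Take $p=1$.

Choose smooth functions $\chi_j:[0,1]\to[0,1]$ that equal half the $(j!)$-th ternary digit on the Cantor set, with $\|\chi_j\|_{C^l}\le C_l3^{l\cdot j!}$ for every $l$. Given $Y_t=x$, let $Y_{t+1}$ have independent ternary digits in $\{0,2\}$. For $j\ge1$, digit number $(j+1)!$ equals $2$ with probability $\chi_j(x)$. All other digits are fair.

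Let $F_j$ be obtained from $F$ by replacing $\chi_i$ with $1/2$ for $i>j$. The laws $F_j$ and $F_{j-1}$ agree on the first $(j+1)!-1$ digits. So $F_j(y|x)-F_{j-1}(y|x)$ is a product of:

- a number of modulus at most $2^{j-(j+1)!}$ that does not depend on $x$;
- the factor $\chi_j(x)-1/2$;
- one factor $\chi_i(x)$ or $1-\chi_i(x)$ for each $i<j$.

Its $C^l$ norm in $x$ is at most $C_l^j\,3^{2l\cdot j!}\,2^{j-(j+1)!}$, which is summable in $j$. Thus $F(y|\cdot)$ is infinitely differentiable, with bounds uniform in $y$. It is also uniformly Hölder in $y$, since at least half of any initial block of digits is fair. Our positive results therefore apply.

The Cantor measure is stationary, and digit $(t+1)!$ of $Y_t$ equals the first digit of $Y_0$. Hence the strong mixing coefficient equals $1/4$ at every lag.

Now start from a Cantor point whose digits at the positions $j!$ are not eventually periodic. The laws of the $Y_t$ are then mutually singular, so some Borel set $A$ satisfies $\mathbb P(Y_t\in A)=\mathbf 1\{t=n\}$. This is why Theorem 1 needs a rounding.

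## Appendix A: Proofs in Section 3

The transition operator is
$$Pf(x)=\int f(y,x_1,\dots,x_{p-1})\,F(dy|x).$$
Lemmas 1 to 5 are in Section A.6.

### A.1 Proof of Theorem 1

**Step 1. A crude Lipschitz bound.** Put $\phi(x)=\mathbb E[\Phi_m\mid X_0=x]$. Let $\Lambda_m$ be the supremum of $\mathrm{Lip}(\phi)$ over all $[0,1]$-valued $\Phi$ with $m$ arguments, so that $\Lambda_0=0$.

Conditioning on $Y_1$ gives $\phi(x)=\int g(y,x)F(dy|x)$ with $0\le g\le1$. The function $g$ is $\Lambda_{m-1}$-Lipschitz in $x$. It is also $\Lambda_{m-1}$-Lipschitz in $y$ on each of the $N$ intervals, so its total variation in $y$ is at most $\Lambda_{m-1}+N$.

The integrals of a function against two laws differ by at most its total variation times the sup distance between the distribution functions. Therefore
$$\Lambda_m\le\Lambda_{m-1}+L(\Lambda_{m-1}+N),$$
and hence $\Lambda_m\le N(1+L)^m$.

**Step 2. Reduction to an exponential sum.** Apply Lemma 1 with $16\theta=e^{-4}(1+L)^{-2}$. By Step 1, $\|\phi\|\le CN(1+L)^{n/2}$.

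Fix the initial state $x$ and put $u_t=P^t\phi(x)=\mathbb E\Phi_{t+m}$. Let $v$ be the sequence given by Lemma 2, with $\ell$ the evaluation at $x$. If $t+m\in I_n$ then $t\ge n/4$, so
$$|u_t-v_t|\le C(16\theta)^{n/4}N(1+L)^{n/2}=CNe^{-n}.$$

**Step 3. Conclusion.** Lemma 3 with $j=\lfloor n/8\rfloor$ gives
$$|v_{n-m}|\le\frac{D}{j+1}\sum_{t:\,t+m\in I_n}|v_t|.$$
Replace $v$ by $u$ on both sides, using Step 2. Since $u_t\ge0$ and $j+1\ge n/8$, we obtain (1). ∎

In the applications below, $n\ge8p$ and $m=\lfloor n/2\rfloor$. The window ending at $t\in I_n$ then determines the rounded $X_i$ for all $i\in[t-n/4,t]$. This range includes every earlier element of $I_n$.

### A.2 Proof of Corollary 1

The claim is trivial for $n<8p$. Otherwise, let $\Phi_t$ indicate that the cell of $X_t$ is visited at most $k$ times during $[t-n/4,t]$. Then $\mathbf 1\{Z_n\le k\}\le\Phi_n$.

Within $I_n$, only the first $k$ visits to each cell can have $\Phi_t=1$. So $\sum_{t\in I_n}\Phi_t\le kN^p$, and (1) gives the result. ∎

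### A.3 Proof of Theorem 2

In case (a), M2 holds throughout $\mathcal H(s,L)$, with constants depending only on $s,p,L$.

**Step 1. Upper bound for point prediction.** We average an online forecaster over its starting time, as Han et al. (2023) do for stationary chains.

Let $\epsilon=n^{-s/(2s+p)}$. The function $\mu$ lies in a fixed Hölder ball of $[0,1]$-valued functions. This ball has an $\epsilon$-net $\mathcal N$ in the sup norm with $\log|\mathcal N|\le C\epsilon^{-p/s}=Cn\epsilon^2$ (Kolmogorov and Tikhomirov, 1959). In this step a bar denotes rounding to the left ends of $n$ equal intervals.

Let $\hat y_{a,j}$ be the average of $f(\bar X_{a+j})$ over $f\in\mathcal N$, with weights proportional to
$$\exp\Big\{-\tfrac12\sum_{a\le t<a+j}(f(\bar X_t)-\bar Y_{t+1})^2\Big\}.$$
Put $M=\lceil n/4\rceil$. The regret bound for exponential weights (Cesa-Bianchi and Lugosi, 2006, Section 3.3) states that, for every sequence and every $f\in\mathcal N$,
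$$\sum_{j=0}^{M-1}(\hat y_{a,j}-\bar Y_{a+j+1})^2\le\sum_{j=0}^{M-1}(f(\bar X_{a+j})-\bar Y_{a+j+1})^2+2\log|\mathcal N|.$$

Choose $f$ within $\epsilon$ of $\mu$. Take expectations and cancel the conditional variances of the $\bar Y$'s. The quantities $\mathbb E[\bar Y_{t+1}|\mathcal F_t]$, $\mu(X_t)$ and $\mu(\bar X_t)$ differ by at most $Cn^{-\min(s,1)}\le C\epsilon$. Hence, for every $a\ge0$,
$$\sum_{j=0}^{M-1}\mathbb E(\hat y_{a,j}-\mu(\bar X_{a+j}))^2\le Cn\epsilon^2.$$

Put $\hat Y_t=M^{-1}\sum_{j=0}^{M-1}\hat y_{t-j,j}$ and $\Phi_t=(\hat Y_t-\mu(\bar X_t))^2$. As $t$ ranges over $I_n$, at most $n$ starting times occur. By convexity,
$$\sum_{t\in I_n}\mathbb E\Phi_t\le\frac nM\,Cn\epsilon^2.$$
Theorem 1 gives $\mathbb E\Phi_n\le C\epsilon^2$, and so $\mathbb E(\hat Y_n-\mu(X_n))^2\le C\epsilon^2$.

**Step 2. The error of Algorithm 1 in terms of leverage.** Put $\lambda=\varphi_n^\top\Sigma^{-1}\varphi_n$. Then $\sum_{t\in T}w_t^2\le\lambda$. We claim that, with probability at least $1-2/n$,
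$$e_n:=\sup_{y\in[0,1]}|\hat F(y)-F(y|X_n)|\le C\big(h^s+\sqrt{\lambda\log n}\big).\tag{3}$$

We first bound the bias. For $X_t$ in the cube of $X_n$, Taylor's formula gives $F(y|X_t)=\vartheta(y)^\top\varphi_t+O(h^s)$ with $\|\vartheta(y)\|_2\le C$. Moreover,
$$\sum_{t\in T}w_t\varphi_t^\top\vartheta-\varphi_n^\top\vartheta=-\varphi_n^\top\Sigma^{-1}\vartheta,$$
and this has modulus at most $\sqrt\lambda\,\|\vartheta\|_2$. Thus
$$\Big|\sum_{t\in T}w_tF(y|X_t)-F(y|X_n)\Big|\le C\sqrt\lambda+Ch^s\big(1+\sqrt{J\lambda}\big).$$
Since $Jh^{2s}\le C\log n$, this is bounded as in (3).

For the noise, put $\xi_{t+1}(y)=\mathbf 1\{Y_{t+1}\le y\}-F(y|X_t)$. For each $x$ in a $1/n$-net of $[0,1]^p$, choose quantiles of $F(\cdot|x)$ at the levels $j/n$. Together with $0$ and $1$, they form a deterministic grid of at most $Cn^{p+1}$ points. Each gap of the grid has mass at most $C/n$ under every $F(\cdot|x)$.

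If $Z$ counts the observations in one gap, then $\mathbb Ee^Z\le(1+C/n)^n\le C$. So with probability at least $1-1/n$, every gap contains at most $C\log n$ observations.

Apply Lemma 4 with the vectors $\varphi_t\mathbf 1\{t\ge a,\ X_t\in A\}$, for each $a<n$, each cube $A$ and each grid point $y$. There are polynomially many choices, and one pair $(a,A)$ produces the set $T$. Hence, with probability at least $1-1/n$, the Cauchy–Schwarz inequality gives
$$\Big|\sum_{t\in T}w_t\xi_{t+1}(y)\Big|\le C\sqrt{\lambda\log n}$$
at every grid point.

For any other $y$, let $y'$ be the grid point just below it. Then $\sum_{t<n}(\xi_{t+1}(y)-\xi_{t+1}(y'))^2\le C\log n$. A second use of Cauchy–Schwarz proves (3).

Since $F(\cdot|X_n)$ is continuous and $\hat F$ is right-continuous, $|F(\hat q(\tau)|X_n)-\tau|\le e_n$. The conditional coverage error is therefore at most $\min(1,2e_n)$, which gives
$$\mathrm{err}\le C\Big(h^s+\sqrt{\log n\cdot\mathbb E\min(1,\lambda)}\Big)+\frac2n.\tag{4}$$

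**Step 3. Bounding the leverage at time $n$.** Define $\lambda_t$ in the same way as $\lambda$, but at time $t$ and using only visits in $[t-n/4,t)$. Then $\lambda\le\lambda_n$, and $\Phi_t=\min(1,\lambda_t)$ is a function of the rounded window.

Divide the visits to each cube during $I_n$ into consecutive batches of $J$, the last possibly shorter. There are at most $n/J+b^p\le2b^p$ batches.

Let $\Sigma_t$ be $I$ plus the sum of $\varphi_i\varphi_i^\top$ over the earlier members of the batch of $t$. Then $\lambda_t\le\varphi_t^\top\Sigma_t^{-1}\varphi_t$, so
$$\Phi_t\le2\log(1+\varphi_t^\top\Sigma_t^{-1}\varphi_t)=2\log\frac{\det(\Sigma_t+\varphi_t\varphi_t^\top)}{\det\Sigma_t}.$$
Over one batch this telescopes to at most $C\log n$. Theorem 1 now gives
$$\mathbb E\min(1,\lambda)\le\frac{Cb^p\log n}{n}\le Ch^{2s}.$$
By (4), $\mathrm{err}\le Ch^s\sqrt{\log n}\le Cn^{-s/(2s+p)}\log n$.

**Step 4. Lower bounds in (a).** We use Assouad's method. Let $h=1/\lceil n^{1/(2s+p)}\rceil$ and $\epsilon=c_0h^s$. Cut $[0,1]^p$ into cubes $A$ of side $h$.

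Let $\psi_A$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$. It is supported inside $A$ and equals $1$ on the concentric cube $A^\circ$ of side $h/2$. Take $G$ from Lemma 5 for $H(y)=y$. For signs $\sigma=(\sigma_A)$, put
$$F_\sigma(y|x)=y+\epsilon\,G(y)\sum_A\sigma_A\psi_A(x),\qquad 0\le y\le1.$$
For small $c_0$ these functions lie in $\mathcal H(s,L)$ and have densities in $[1/2,3/2]$. Fix $X_0=0$.

Flip one sign $\sigma_A$. The Kullback–Leibler divergence between the two laws of $(Y_1,\dots,Y_{n-p})$ is at most $C\epsilon^2(p+nh^p)$, which is at most $1/2$ for small $c_0$. By Pinsker's inequality, the minimum of their densities has mass at least $1/2$.

The last $p$ transitions have densities at least $1/2$. So the minimum of the two densities of the whole sample gives mass at least $ch^p$ to $\{X_n\in A^\circ\}$.

On this event, Lemma 5 shows that the two coverage errors add up to at least $c\epsilon$, and the two squared errors to at least $c\epsilon^2$. Summing over the $h^{-p}$ cubes and averaging over $\sigma$ proves both bounds.

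**Step 5. Proof of (b).** In (2), take $H_*=H\pm q^{-k_0}G\circ H$ with $G$ from Lemma 5. Start with $Y_0\in B_{k_0+n}$.

By Section 4.1, the data have the same law for both signs, and $Y_{n+1}$ has conditional distribution function $H_*$. By Lemma 5, the two coverage errors of any interval add up to at least $cq^{-k_0}$. The two squared errors of any predictor add up to at least $cq^{-2k_0}$. Neither bound depends on $n$. ∎

### A.4 Proof of Theorem 3

Evaluate $\tilde F$ at the true $Y_{n+1}$. The variable $V_t=|F(Y_t|X_{t-1})-1/2|$ is uniform on $[0,1/2]$ given $\mathcal F_{t-1}$.

**Step 1. Accuracy of the scores.** Write $W_t(x)=W((X_{t-1}-x)/h)$ and $S(x)=\sum_tW_t(x)$. Let $\xi_t(y)$ be $K((y-Y_t)/h_0)$ minus its conditional mean given $\mathcal F_{t-1}$. By M2 and M3, that mean is within $C(h+h_0^\beta)$ of $F(y|x)$ whenever $W_t(x)>0$.

Apply Lemma 4 on a grid of mesh $n^{-2}$ in $[0,1]^{p+1}$. Each summand is $Cn$-Lipschitz in $(x,y)$, so the sums vary by $O(1)$ between neighbouring grid points. Hence, with probability at least $1-1/n$,
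$$\Big|\sum_tW_t(x)\xi_t(y)\Big|\le C\sqrt{(1+S(x))\log n}\qquad\text{for all }x,y.$$

Use a rounding with $N\le C/h$ equal intervals, so fine that $W((x-x')/h)\ge W(0)/2$ whenever $x$ and $x'$ share a cell. Then $S(X_{t-1})\ge cZ_{t-1}$. On the event above,
$$|\hat V_t-V_t|\le a_t:=C\Big(h+h_0^\beta+\sqrt{\log n/Z_{t-1}}\Big),\qquad 1\le t\le n+1.$$

Each $a_t$ is $\mathcal F_{t-1}$-measurable. Summing cell by cell gives $\sum_{t=0}^nZ_t^{-1/2}\le2\sqrt{N^p(n+1)}$, so $\sum_ta_t\le C(n+1)\delta_n$. By Corollary 1,
$$\mathbb EZ_n^{-1/2}\le\int_0^1\min\Big(1,\frac{CN^p}{nu^2}\Big)du\le C\sqrt{N^p/n}.$$
Thus $\mathbb Ea_{n+1}\le C\delta_n$.

**Step 2. The conformal threshold.** Put $v=(1-\alpha)/2$ and $\gamma=C_1\delta_n$ with $C_1$ large. We may assume $\gamma\le\alpha/2$, since otherwise the theorem is trivial.

Given $\mathcal F_{t-1}$, the event $\{V_t-a_t\ge v-\gamma\}$ has probability at least $\alpha+2\gamma-2a_t$. The event $\{V_t+a_t\ge v+\gamma\}$ has probability at most $\alpha-2\gamma+2a_t$. By Step 1 and Azuma's inequality, with probability at least $1-3/n$,
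$$\#\{t:\hat V_t\ge v-\gamma\}>\alpha(n+1)\ge\#\{t:\hat V_t\ge v+\gamma\}.$$

In that case the events $\{Y_{n+1}\in\hat C^{\rm MDCP}\}$ and $\{V_{n+1}\le v\}$ agree unless $|V_{n+1}-v|\le\gamma+a_{n+1}$. Their symmetric difference therefore has probability at most
$$3/n+4(\gamma+\mathbb Ea_{n+1})\le C\delta_n.$$
Since $\mathbb P(V_{n+1}\le v\mid\mathcal F_n)=1-\alpha$, the theorem follows. ∎

### A.5 Proof of Proposition 1

By Lemma 1 with $\theta=1/2$, the essential spectral radius of $P$ on $\mathcal B$ is at most $1/2$. Since $P$ does not increase the sup norm, it has no eigenvalue outside the closed unit disc and no nontrivial Jordan block on the unit circle. Hence
$$P^n=\sum_j\lambda_j^n\Pi_j+O(\varrho^n)$$
for some $\varrho<1$. The sum is finite, $|\lambda_j|=1$, and $\Pi_j$ projects onto an eigenspace.

If $Pg=\lambda g$ with $|\lambda|=1$, stationarity gives
$$\mathbb E|g(X_1)-\lambda g(X_0)|^2=\mathbb E|g(X_1)|^2-\mathbb E|g(X_0)|^2=0.$$
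By weak mixing, $g(X_0)$ is almost surely constant. So $P^nf(X_0)$ is almost surely within $C\varrho^n\|f\|$ of a constant, and hence within twice that distance of its mean. ∎

### A.6 Technical Lemmas

**Lemma 1 (Approximation by bounded rank).** *Assume M2 and let $0<\theta<1$. There are constants $k$ and $A$, depending only on $\theta,p,L,\omega$, and a complex Banach space $\mathcal B$ of continuous functions on $[0,1]^p$, such that:*

1. *$\mathcal B$ contains the Lipschitz functions, and $\|f\|_\infty\le\|f\|\le A(\|f\|_\infty+\mathrm{Lip}(f))$;*
2. *$\|P\|\le A$;*
3. *$\|P-R\|\le\theta$ for some operator $R$ of rank at most $k$.*

*Proof.* Write $Qg(x)=\int g(y)F(dy|x)$. For absolutely continuous $g$,
$$Qg(x)=g(1)-\int_0^1g'(y)F(y|x)\,dy.\tag{5}$$

**Step 1. The case $p=1$.** Let $\mathcal B$ consist of the absolutely continuous $f$ with $f'\in L^2$, normed by $|f(1)|+\|f'\|_{L^2}$.

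By (5), $(Pf)'=-\mathcal Tf'$, where $\mathcal T$ is the integral operator with kernel $\partial_xF(y|x)$. This kernel is bounded by $L$, so the Hilbert–Schmidt norm of $\mathcal T$ is at most $L$. In particular $\|P\|\le1+L$.

Keeping the $j$ largest singular values gives an operator $\mathcal T_j$ of rank at most $j$ with $\|\mathcal T-\mathcal T_j\|\le L/\sqrt{j+1}$. Define $Rf$ by $Rf(1)=Pf(1)$ and $(Rf)'=-\mathcal T_jf'$. It has rank at most $j+1$, and it suffices to take $j\ge L^2/\theta^2$.

**Step 2. Smoothing at small scales when $p\ge2$.** Suppose $|g(y)-g(y')|\le|y-y'|^{1/2}$. Extend $g$ by the value $g(1)$ to the right, and put $g_\epsilon(y)=\epsilon^{-1}\int_y^{y+\epsilon}g$. Then
$$\|g-g_\epsilon\|_\infty\le\sqrt\epsilon,\qquad\mathrm{Lip}(g_\epsilon)\le1/\sqrt\epsilon.$$
Let $x$ and $x'$ differ only in coordinate $i$, by $\delta$. Taking $\epsilon=\delta$ and using (5) gives
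$$|Qg(x)-Qg(x')|\le(2+L)\sqrt\delta.\tag{6}$$

Now let $\delta\le1/4$ and $0<\eta<1$. Split
$$g=(g-g_{\eta^2\delta})+g_{\delta/\eta^2}+u,\qquad u=g_{\eta^2\delta}-g_{\delta/\eta^2}.$$
The first two terms contribute at most $2\eta\sqrt\delta$ and $L\eta\sqrt\delta$ to $|Qg(x)-Qg(x')|$. The third satisfies $\|u\|_\infty\le2\sqrt\delta/\eta$ and $\mathrm{Lip}(u)\le2/(\eta\sqrt\delta)$.

By (5), $\partial_iQu$ has modulus of continuity $\mathrm{Lip}(u)\,\omega$. Compare it with a difference quotient of step $\sqrt\delta\le1/2$, taken in a direction that stays inside $[0,1]$. This gives
$$\|\partial_iQu\|_\infty\le\frac{2\|u\|_\infty}{\sqrt\delta}+\mathrm{Lip}(u)\,\omega(\sqrt\delta).$$
Altogether,
$$|Qg(x)-Qg(x')|\le\Big\{(2+L)\eta+\frac{4\sqrt\delta+2\omega(\sqrt\delta)}{\eta}\Big\}\sqrt\delta.$$
Put $a=\theta/4$. Choosing first $\eta$ and then $\delta_0\le1/4$, we obtain
$$|Qg(x)-Qg(x')|\le a^p\sqrt\delta\qquad\text{for }\delta\le\delta_0.\tag{7}$$

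**Step 3. The space when $p\ge2$.** Let $[f]_{i,\delta}$ be the supremum of $|f(x)-f(x')|/|x-x'|^{1/2}$ over pairs that differ only in coordinate $i$, by at most $\delta$. Put $[f]_i=[f]_{i,1}$ and $[f]_{p+1}=0$. Let $\mathcal B$ be the space of $1/2$-Hölder functions, with norm
$$\|f\|=\max\Big(\|f\|_\infty,\ \max_{i\le p}a^{1-i}[f]_i\Big).$$
Property 1 is clear.

Let $\|f\|\le1$. In $Pf(x)$, changing $x_i$ changes the measure $F(dy|x)$ and, if $i<p$, argument $i+1$ of $f$. So (6) and (7) give
$$[Pf]_i\le[f]_{i+1}+(2+L)[f]_1\le3+L,\qquad[Pf]_{i,\delta_0}\le[f]_{i+1}+a^p[f]_1\le2a^i.$$
The first bound proves property 2.

Extend functions evenly and $2$-periodically in each variable. Let $\Pi$ be convolution with a product of Fejér kernels. It has finite rank. Being an average of translations, it does not increase $[\,\cdot\,]_{i,\delta_0}$.

Since $[Pf]_i\le3+L$, we can fix the order of the kernels, depending only on $\theta,p,L,\omega$, so that $\|Pf-\Pi Pf\|_\infty\le a^p\sqrt{\delta_0}$.

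Consider the Hölder quotients of $Pf-\Pi Pf$ in coordinate $i$. They are at most $4a^i$ for increments up to $\delta_0$, and at most $2a^p$ for larger increments. Hence $\|Pf-\Pi Pf\|\le4a=\theta$. Take $R=\Pi P$. ∎

**Lemma 2 (Approximation by exponential sums).** *Let $P$ satisfy properties 2 and 3 of Lemma 1. There are $C$ and $D$, depending only on $k,A,\theta$, with the following property. For any $\phi\in\mathcal B$ and any functional $\ell$ of norm at most one, there is a sequence $v$, belonging to a translation-invariant space of sequences on $\mathbb Z$ of dimension at most $D$, such that*
$$|\ell(P^t\phi)-v_t|\le C(16\theta)^t\|\phi\|,\qquad t\ge0.$$

*Proof.* Assume $\|\phi\|=1$. Auerbach's lemma states that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Applied to the range of $R$, it gives $Rf=\sum_i\ell_i(f)e_i$, with at most $k$ terms, $\|e_i\|=1$ and $\|\ell_i\|\le A+1$.

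Let $\rho_0=1/(2\theta)$. The operator $S(z)=(I-z(P-R))^{-1}$ is analytic for $|z|<2\rho_0$ and has norm at most $2$ for $|z|\le\rho_0$. Put
$$M_{ij}(z)=\ell_i(S(z)e_j),\qquad\Delta(z)=\det(I-zM(z)).$$

For small $z$, the function $\psi=(I-zP)^{-1}\phi$ solves $\psi=S\phi+zSR\psi$. Solving for the numbers $\ell_i(\psi)$ gives
$$U(z):=\sum_{t\ge0}\ell(P^t\phi)z^t=\ell(S\phi)+z\sum_{i,j}\ell(Se_i)\,[(I-zM)^{-1}]_{ij}\,\ell_j(S\phi).$$
By Cramer's rule, $\Delta$ and $\Delta U$ extend analytically to $|z|<2\rho_0$. On $|z|\le\rho_0$ both are bounded by a constant $C_0=C_0(k,A,\theta)\ge2$. Also $\Delta(0)=1$.

Let $z_i$ be the zeros of $\Delta$ in $|z|\le\rho_0/2$, counted with multiplicity. By Jensen's formula there are at most $D=\lfloor\log_2C_0\rfloor$ of them.

Write $\Delta(z)=g(z)\prod_i(1-z/z_i)$. Each factor $1-z/z_i$ has modulus at least one on $|z|=\rho_0$, so $|g|\le C_0$ on that disc. The function $\log C_0-\log|g|$ is nonnegative and harmonic on $|z|<\rho_0/2$, with value $\log C_0$ at zero. Harnack's inequality gives $|g|\ge C_0^{-2}$ on $|z|\le\rho_0/4$.

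Choose $\rho\in[\rho_0/8,\rho_0/4]$ at distance at least $\rho_0/(16(D+1))$ from every $|z_i|$. On the circle $|z|=\rho$ we have $|1-z/z_i|\ge1/(8(D+1))$, and therefore
$$|U(z)|\le C_0^3\,(8(D+1))^D.$$

By the residue theorem,
$$\ell(P^t\phi)=\frac1{2\pi i}\oint_{|z|=\rho}\frac{U(z)}{z^{t+1}}\,dz-\sum_{0<|\zeta|<\rho}\operatorname{Res}_{z=\zeta}\frac{U(z)}{z^{t+1}}.$$
The integral has modulus at most $C\rho^{-t}\le C(16\theta)^t$. The residue at $\zeta$ is $\zeta^{-t}$ times a polynomial in $t$, whose degree is less than the multiplicity of $\zeta$ as a zero of $\Delta$. Such sequences span a translation-invariant space of dimension at most $D$. ∎

**Lemma 3 (Pointwise Nikolskii inequality).** *If $v$ belongs to a translation-invariant space of sequences on $\mathbb Z$ of dimension at most $D$, then for all $t$ and all $j\ge0$,*
$$|v_t|\le\frac D{j+1}\sum_{|i-t|\le j}|v_i|.$$

*Proof.* Restrict the space to $\{0,\dots,j\}$, give it the $\ell^1$ norm, and take an Auerbach basis $(e_l)$. Since $\sum_{i=0}^j\sum_l|e_l(i)|\le D$, some index $i_0$ satisfies $\sum_l|e_l(i_0)|\le D/(j+1)$. So every $v$ in the space obeys
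$$|v_{i_0}|\le\frac D{j+1}\sum_{i=0}^j|v_i|.$$
Apply this to the translate of $v$ by $t-i_0$. ∎

**Lemma 4 (Abbasi-Yadkori et al., 2011, Theorem 1).** *Let $\xi_{t+1}$ be martingale differences bounded by one, and let $\psi_t$ be $\mathcal F_t$-measurable vectors. Put $\Sigma=I+\sum_{t<n}\psi_t\psi_t^\top$ and $S=\sum_{t<n}\psi_t\xi_{t+1}$. With probability at least $1-\delta$,*
$$S^\top\Sigma^{-1}S\le\log\det\Sigma+2\log(1/\delta).$$

**Lemma 5 (Two laws that no forecast fits).** *Let $H$ be a continuous distribution function on $[0,1]$. There are a $1$-Lipschitz function $G$ with $G(0)=G(1)=0$ and a constant $c>0$ such that, for $0<\epsilon\le1/2$:*

1. *$H\pm\epsilon\,G\circ H$ are continuous distribution functions whose means differ by at least $c\epsilon$;*
2. *for every interval, the distances of its two probabilities from $1-\alpha$ add up to at least $c\epsilon$.*

*Proof.* Take a $1$-Lipschitz $G$ that vanishes at $0$, $1/2$ and $1$, is negative on $(0,1/2)$, and is positive on $(1/2,1)$. Halving it on $(0,1/2)$ if necessary, we may assume $\int_0^1G(H(y))\,dy\ne0$. This proves part 1.

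Let $u\le v$ be the values of $H$ at the ends of an interval. Its two probabilities are $v-u\pm\epsilon(G(v)-G(u))$. The sum of their distances from $1-\alpha$ is at least
$$2\epsilon\max\big\{|v-u-(1-\alpha)|,\ |G(v)-G(u)|\big\}.$$
If $v-u=1-\alpha$, then $u<1/2<v$ and $(u,v)\ne(0,1)$, so $G(v)>G(u)$. The maximum is therefore continuous and positive on the compact set $0\le u\le v\le1$. This proves part 2. ∎
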